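# Uniform Approximate Nash Equilibria in Partially Observed Stochastic Games with Mean-Field Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi, Başar and Raginsky constructed approximate Nash equilibria for partially observed games with mean-field interactions at a fixed discount factor, and left the average cost open. We prove existence for finite models whose kernels are strictly positive and Lipschitz in the mean field, and whose mean-field dynamics can be stabilized by some memoryless rule. With $N$ agents, a single policy is an $O(N^{-\gamma})$-Nash equilibrium, for some $\gamma>0$, under the average cost, all sufficiently long horizons and all discount factors sufficiently close to one. The bounded cost is arbitrary, both transitions and observations may depend on the mean field, and equilibrium play need not be stable. The policy depends on $N$ and erases its memory periodically.

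The same conclusion holds with a hidden common state driven by the population. In that case we require that the individual dynamics and sensors be decoupled, and that the signals about the common state identify it and respond to the population's actions. An example shows that, without this last condition, no policy that erases its memory need be an approximate equilibrium.

## 1. Introduction

We study games in which $N$ identical agents interact through the empirical distribution of their states, and each agent sees only its own noisy measurements. We ask whether such a game has an approximate Nash equilibrium when the agents are arbitrarily patient. The number of agents is large but fixed, while the horizon is unlimited.

Mean-field game theory [8, 9] treats large games by replacing the empirical distribution with a deterministic flow. Saldi, Başar and Raginsky [17] carried out this program in discrete time under partial observation, for a fixed discount factor. Their approximation theorem assumes that the observation kernel is free of the mean field and that the equilibrium policy is deterministic and continuous. They propose the average cost as an open problem.

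The work on discrete-time average-cost mean-field games that we know of, such as [1, 4, 16, 22], concerns agents who observe their states. To our knowledge, its finite-agent results require the dynamics to depend on the mean field weakly or not at all. Outside the mean-field setting, long-run approximate equilibria may fail to exist under private information [2] or a hidden state [24]. Chatterjee, Lurie, Saona and Ziliotto [5] recover the uniform value under a Doeblin condition, for two-player zero-sum games with public signals. Sang and Maheshwari [18] justify finite memory at a fixed discount factor, assuming that beliefs about the other players' private information are forgetful. Bayraktar and Kara [3] study a hidden common state with decentralized observations when the agents cooperate.

There are two obstacles to a long-run result. First, the error of the mean-field approximation can grow exponentially in time [23], so a mean-field equilibrium may describe only about $\log N$ steps. Second, one cannot simply repeat an equilibrium of a finite-horizon game. An agent who remembers the previous block knows something about the first signals that the others receive in the next block, and their behavior throughout that block may depend on those signals. Lengthening the block does not remove this advantage.

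We overcome both obstacles by letting the population make the past worthless. Each block begins with $O(\log N)$ steps of a stabilizing rule. If there is a hidden common state, the agents then use the mean field to broadcast its value at one date. A single agent can hardly disturb either operation. For the rest of the block they play an exact equilibrium of a finite $N$-agent game. All errors are bounded in total variation, so no subsequent play can amplify them.

Several ingredients have precedents. The small influence of one player under noise underlies anti-folk theorems [7, 21]. Communication through actions during a negligible fraction of time is familiar in repeated games [10]. Our coupling of empirical measures resembles that of [11], and the concavity argument in Proposition 4.4 goes back to Platzman [15]. The example adapts the Lipschitz maps without approximate fixed points of Lin and Sternfeld [12], and encodes a circuit in best responses as in [6]. Related failures of approximate equilibrium in static Bayesian games appear in [19, 20].

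Section 2 describes the game, and Section 3 states the main theorem. Section 4 proves it. Section 5 gives the example. Technical proofs are in the Appendix.

**Notation.** For a finite set $\mathsf E$, $\mathcal P(\mathsf E)$ is the set of probability vectors, $\|\cdot\|$ is the $\ell^1$ norm, and $d_{TV}$ is half the $\ell^1$ distance. The unit vector at $j$ is $\mathbf 1_j$. The letter $C$ denotes constants that may change from line to line and never depend on $N$, on time or on the policies.

## 2. Finite Player Game

The model has finite spaces $\mathsf X$, $\mathsf A$, $\mathsf Y$ of individual states, actions and observations. It also has finite spaces $\mathsf W$ of common states and $\mathsf V$ of signals about the common state. The *configuration* at time $t$ is $(w(t),x_1(t),\dots,x_N(t))$, and the mean field is

$$e_t=\frac1N\sum_{i=1}^N\mathbf 1_{x_i(t)}.$$

Agent $i$ privately observes

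$$y_i(t)\sim r(\cdot\,|\,x_i(t),e_t),\qquad v_i(t)\sim q(\cdot\,|\,w(t),e_t),$$

and chooses an action $a_i(t)$. The next states are

$$x_i(t+1)\sim p(\cdot\,|\,x_i(t),a_i(t),e_t),\qquad w(t+1)\sim P(\cdot\,|\,w(t),e_t).$$

All draws are conditionally independent. When $\mathsf W$ and $\mathsf V$ are singletons, this is the model of [17] on finite spaces.

A *policy* chooses a random action as a function of the agent's own observations and past actions. An *$L$-restart policy* discards its history at times $0,L,2L,\dots$ and applies the same $L$-step rule each time, with fresh randomization.

The one-stage cost is any function $c:\mathsf X\times\mathsf A\times\mathsf W\times\mathcal P(\mathsf X)\to[0,1]$. An *evaluation* is a nonincreasing sequence $\theta=(\theta_t)_{t\ge0}$ of nonnegative numbers with sum one. Under a profile $\boldsymbol\pi$, the cost of Agent $i$ is

$$J_i^\theta(\boldsymbol\pi)=\sum_{t\ge0}\theta_t\,E\big[c(x_i(t),a_i(t),w(t),e_t)\big].$$

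Discounting corresponds to $\theta_t=(1-\beta)\beta^t$, and horizon $T$ to $\theta_t=1/T$ for $t<T$.

**Definition 2.1.** A profile is an *$\varepsilon$-Nash equilibrium for $\theta$* if no agent can lower $J_i^\theta$ by more than $\varepsilon$ by changing its policy. It is a *uniform $\varepsilon$-Nash equilibrium* if this holds for every evaluation whose first weight $\theta_0$ is small enough.

A uniform $\varepsilon$-Nash equilibrium is an $\varepsilon$-Nash equilibrium for the average cost, whether that cost is defined as the upper or the lower limit of the $T$-horizon costs.

## 3. Mean-field dynamics and uniform equilibria

**Assumption 1.** The kernels $p,r,P,q$ are Lipschitz in the mean field, and all their entries are at least some $\delta\in(0,1/2)$.

A *memoryless rule* is a kernel $\alpha$ from $\mathsf Y$ to $\mathsf A$. When the whole population follows $\alpha$, the individual transition kernel and the mean-field dynamics are

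$$p_0(\cdot|x,\mu)=\sum_{y,a}r(y|x,\mu)\,\alpha(a|y)\,p(\cdot|x,a,\mu),\qquad F(\mu)=\sum_x\mu(x)\,p_0(\cdot|x,\mu).$$

**Assumption 2.** For some memoryless rule $\alpha$, every orbit of $F$ converges to one fixed point $\mu^*$, and $F$ is a contraction in some norm on a neighborhood of $\mu^*$.

We fix such an $\alpha$. Let $\varpi$ be the invariant law of $P(\cdot|\cdot,\mu^*)$, and put

$$h(\mu)(v,v')=\sum_{w,w'}\varpi(w)\,q(v|w,\mu)\,P(w'|w,\mu)\,q(v'|w',F(\mu)).$$

This is the law of two consecutive signals after the mean field has been moved from $\mu^*$ to $\mu$.

**Assumption 3.** One of the following holds.

- **(i)** $\mathsf W$ and $\mathsf V$ are singletons.
- **(ii)** All of the following hold.
  - (a) The kernels $p$ and $r$ do not depend on the mean field.
  - (b) The laws $q(\cdot|w,\mu^*)$, $w\in\mathsf W$, are distinct.
  - (c) For some action $a^1$, the measure $\mu^1=\sum_x\mu^*(x)p(\cdot|x,a^1)$ satisfies $h(\mu^1)\ne h(\mu^*)$.

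The main result is the following.

**Theorem 3.1.** *Under Assumptions 1–3, there are constants $C,\gamma>0$, independent of the cost, with the following property. For all $N\ge2$ and all integers $L\ge C\log N$, there are an $L$-restart policy $\pi$ and a number $\rho$ such that the profile $\boldsymbol\pi=(\pi,\dots,\pi)$ satisfies*

$$J_i^\theta(\boldsymbol\pi)\le\rho+\varepsilon,\qquad J_i^\theta(\pi',\boldsymbol\pi_{-i})\ge\rho-\varepsilon,\qquad \varepsilon=C\Big(N^{-\gamma}+\frac{\log N}{L}\Big)+L\theta_0,$$

*for every initial law, agent $i$, policy $\pi'$ and evaluation $\theta$. In particular, the $N$-agent game has a symmetric uniform $O(N^{-\gamma})$-Nash equilibrium.*

**Remark 3.2.** Assumption 2 concerns a single rule, which may be very costly. It holds if there is an action $a^0$ for which $p(\cdot|x,a^0,\mu)$ has Lipschitz constant less than $|\mathsf X|\delta$ in $\mu$, because $F$ is then an $\ell^1$ contraction. Under the other actions the dynamics may be unstable or chaotic. In the model of [17] on finite spaces, if $p$ does not depend on $\mu$, the theorem needs only Assumption 1, however strongly $r$ depends on $\mu$.

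**Remark 3.3.** Under (a), Assumption 2 holds for every $\alpha$. If also $|\mathsf V|\ge2$ and some action gives $\mu^1\ne\mu^*$, then (b) and (c) hold for an open dense set of positive Lipschitz kernels $q$, in the uniform norm. For density, perturb $q$ near $\mu^*$ to obtain (b), and then near $\mu^1$ to obtain (c).

## 4. Proof of Theorem 3.1

By enlarging $C$, we may assume that $N$ is large. We describe the phases of one cycle, show that nothing preceding a cycle is of much use to a deviating agent, and then choose the equilibrium play.

We use two comparison bounds. Suppose two finite random sequences are generated by successive draws, with conditional laws $p_k$ and $p_k'$ for the $k$th draw. Coupling them until they first differ gives

$$d_{TV}\le\tfrac12\sum_kE\|p_k-p_k'\|,\tag{4.1}$$

with the expectation taken under the first law. If the kernels that differ have entries at least $\delta$, then the chain rule for relative entropy, its $\chi^2$ upper bound and Pinsker's inequality give

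$$d_{TV}^2\le\frac1{2\delta}\sum_k\sup\|p_k-p_k'\|^2.\tag{4.2}$$

Put $M=N-1$, and let $\bar e_t$ be the empirical measure of Agents $2,\dots,N$. The *autonomous system* consists of these agents and the common state, with all kernels evaluated at $\bar e_t$ instead of $e_t$.

**Lemma 4.1.** *There are an integer $R\le C\log N$ with $(1-\delta)^R\le1/N$ and a law $\nu$ on empirical measures with the following properties. If the autonomous system follows $\alpha$, then from every initial configuration*

$$E\|\bar e_t-\mu^*\|\le CN^{-1/2}\quad(t\ge R),\qquad d_{TV}(\operatorname{Law}(\bar e_R),\nu)\le CN^{-1/2}.$$

*Moreover, $\int\|\mu-\mu^*\|\,\nu(d\mu)\le CN^{-1/2}$.*

**Lemma 4.2.** *Assume (i). There is $C_1\ge2$ such that every policy $\sigma$ has a deterministic flow $(\mu_t)$ with the following property. If the autonomous system follows $\sigma$ and $E\|\bar e_0-\mu^*\|\le CN^{-1/2}$, then $E\|\bar e_t-\mu_t\|\le C\,C_1^tN^{-1/2}$.*

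The proofs are in Appendices A and B. The next lemma lets the population make one value of the common state public.

**Lemma 4.3.** *Assume (ii). There are $n\le C\log N$, a rule for times $0,\dots,n-1$, and a decoder $\hat w:\mathsf V^n\to\mathsf W$ with the following property. Let the autonomous system follow this rule, with $\bar e_0\sim\nu$ independent of $w(0)$. Then an observer who receives signals $v(t)\sim q(\cdot|w(t),\bar e_t)$ has*

$$\Pr\{\hat w(v(0),\dots,v(n-1))\ne w(0)\}\le CN^{-1/2}\log N.$$

*Proof.* Put $H(u)=h((1-u)\mu^*+u\mu^1)$. By (c), this continuous function is not constant on $[0,1]$. For $\phi:\mathsf V\to[0,1]$, write $\bar\phi(w)=\sum_vq(v|w,\mu^*)\phi(v)$.

We claim that each pair $w\ne w'$ has a function $\phi$ with $H(\bar\phi(w))\ne H(\bar\phi(w'))$. By (b), there is $v_0$ with $\Delta=q(v_0|w,\mu^*)-q(v_0|w',\mu^*)>0$. For $0<u<1$ and $0\le s\le\min(u,1-u)$, the function

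$$\phi(v)=u+s\big(1_{\{v=v_0\}}-q(v_0|w',\mu^*)\big)$$

takes values in $[0,1]$, with $\bar\phi(w')=u$ and $\bar\phi(w)=u+s\Delta$. If the claim failed, $H$ would be constant on each interval $[u,u+\Delta\min(u,1-u)]$, and hence on $[0,1]$. This proves the claim. Fix one separating function for each pair, and let $\Delta_0>0$ be the smallest separation.

A *slot* for $\phi$ consists of steps $0,\dots,k+2$. At step $k$, Agent $i$ plays $a^1$ with probability $\phi(v_i(0))$. In all other cases it follows $\alpha$. The observer records its signals at steps $k+1$ and $k+2$. The rule runs $\lceil C\log N\rceil$ slots for each separating function. We choose the constant $k$ below.

Condition on $w(0)=w$. Let $\mu_t^w$ be the law of the state of one agent who follows the rule, starting from $\mu^*$, with an independent first signal of law $q(\cdot|w,\mu^*)$. By (a), the agents' states evolve independently given their initial values. Hence $E\|\bar e_t-\mu_t^w\|\le CN^{-1/2}$ for all $t<n$. By (4.1), replacing $\bar e_t$ with $\mu_t^w$ in $P$ and in the observer's kernel costs at most $CnN^{-1/2}$. Make this replacement.

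At step $j\le k$ of a slot, an agent's state law given its first signal is within $2(1-\delta)^j$ of $\mu^*$. So at step $k+1$:

- the flow is within $2(1-\delta)^k$ of $(1-\bar\phi(w))\mu^*+\bar\phi(w)\mu^1$;
- the law of the common state, given everything before the slot, is within $C(k+1)(1-\delta)^k$ of $\varpi$.

Choose $k$ so that the conditional law of the recorded pair is within $\Delta_0/8$ of $H(\bar\phi(w))$. By Azuma's inequality, with probability at least $1-C/N$, the empirical law of the records is within $\Delta_0/4$ of $H(\bar\phi(w))$ for every chosen $\phi$. No other common state passes all these tests, and this defines the decoder. ∎

In case (i), set $n=0$. Let $m=\lfloor\log N/(4\log C_1)\rfloor$, taking $C_1=2$ in case (ii). Number the steps of a cycle from $-2R$ to $L-2R-1$. A *cycle rule* has three phases.

1. **Reset**, for $t<0$: follow $\alpha$.
2. **Broadcast**, for $0\le t<n$: follow the rule of Lemma 4.3.
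3. **Free play**, for $t\ge n$: use any randomized function of one's own history from time $0$ on.

We take $L>2R+n+m$ and define

$$G_i=\frac1L\sum_{t=n+m}^{L-2R-1}c(x_i(t),a_i(t),w(t),e_t)\in[0,1].$$

This is at most the average cost over the cycle, and falls short of it by at most $C\log N/L$.

Write $E_{\mathbf x}^\tau$ for expectation when the cycle starts from configuration $\mathbf x$ and Agent 1 uses $\tau$. The following proposition is the key step.

**Proposition 4.4.** *There is $\gamma\in(0,1/4]$ such that the following holds with $\eta=CN^{-\gamma}$. Let Agents $2,\dots,N$ use a common cycle rule $\sigma$. Then there is a number $\rho$ such that:*

1. *$E_{\mathbf x}^\tau G_1\ge\rho-\eta$ for every $\mathbf x$ and every policy $\tau$, whether or not it is a cycle rule.*
2. *Some cycle rule $\tau^*$ has $E_{\mathbf x}^{\tau^*}G_1\le\rho+\eta$ for every $\mathbf x$.*
3. *$|E_{\mathbf x}^\tau G_1-E_{\mathbf x'}^\tau G_1|\le\eta$ for every cycle rule $\tau$ and all $\mathbf x,\mathbf x'$.*

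*Proof.* We first modify the law of the cycle three times. Each bound is uniform in $\mathbf x$, $\sigma$ and $\tau$.

*Step 1: removing the influence of Agent 1.* At all times $t<n+m$, replace $e_t$ with $\bar e_t$ in every kernel. Each step contains at most $3N+1$ altered draws, and $\|e_t-\bar e_t\|\le2/N$. By (4.2), the total variation error is at most $C(\log N/N)^{1/2}$. Up to time $n+m$, the other agents and the common state now form the autonomous system.

*Step 2: removing its information about fluctuations.* For $-R\le t<0$, replace $\bar e_t$ with $\mu^*$ in $P$ and in the three kernels of Agent 1. In case (i), for $0\le t<m$, also replace $\bar e_t$ in the kernels of Agent 1 with the flow $\mu_t$ of Lemma 4.2. By (4.1) and Lemmas 4.1 and 4.2, the error is at most

$$C(R+C_1^m)N^{-1/2}\le CN^{-1/4}.$$

In both cases, for $-R\le t<n+m$, the kernels $p$ and $r$ of Agent 1 no longer involve the other agents or the common state.

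*Step 3: resetting the other agents.* Condition on the history up to time $-R$. The chain $\bar e_t$ on $[-R,0]$ is then independent of $w(0)$, $x_1(0)$ and the history of Agent 1 before time $0$. The other agents use a common rule and discard their earlier observations, so their past affects $G_1$ only through $\bar e_0$. By Lemma 4.1, we may replace $\bar e_0$ with an independent draw from $\nu$, at a cost of $CN^{-1/2}$.

Call the result the *ideal law*. It suffices to prove the three statements under this law.

During the last $R$ steps of the reset, the common state is a Markov chain with kernel $P(\cdot|\cdot,\mu^*)$. So the law of $w(0)$ is within $1/N$ of $\varpi$ in total variation, whatever Agent 1 does. If Agent 1 follows $\alpha$, its state is an independent chain with kernel $p_0(\cdot|\cdot,\mu^*)$, whose invariant law is $\mu^*$. The law of $(w(0),x_1(0))$ is then within $2/N$ of $\varpi\otimes\mu^*$. This proves statement 3.

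*Step 4: the agent's own state.* Call *environment* the trajectory, from time $0$ on, of the common state, of the other agents' variables and of the signals $v_1$. Given $w(0)$, the probability of a trajectory up to time $t\le n+m$ is a product of three factors:

- one that involves only the environment;
- one that involves only the past of Agent 1 before time $0$ and its variables $x_1,y_1,a_1$;
- one that comes from $\tau$ and involves only what Agent 1 has seen and done.

Condition on $w(0)$ and on the history of Agent 1 before time $t$. By the factorization, $x_1(t)$ is independent of the environment, and the law of the environment depends only on

$$I_t=(w(0),v_1(0),\dots,v_1(t-1)).$$

For $n\le t\le n+m$, let $U_t(I,b)$ be the least expected value of $G_1$ for an agent who knows $I_t=I$ and whose current state has law $b$, independently of the environment. As a function of $b$, it is a minimum of finitely many linear functions, so it is concave. Since $G_1$ contains no costs before time $n+m$, dynamic programming gives

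$$U_t(I,b)=\sum_{v,y}\Pr(v|I)\Pr(y|b)\min_aU_{t+1}\big((I,v),b^{y,a}\big),\qquad t<n+m,\tag{4.3}$$

where $b^{y,a}$ is the predicted law of the next state.

Every entry of $b^{y,a}$ is at least $\delta$. Hence $b^{y,a}=\delta b^*+(1-\delta)b'$, where $b^*$ maximizes $U_{t+1}((I,v),\cdot)$ and $b'$ is a probability vector. Let $D_t$ be the largest oscillation of $U_t(I,\cdot)$ over all $I$. By concavity, the minimum in (4.3) lies between

$$\max U_{t+1}((I,v),\cdot)-(1-\delta)D_{t+1}\quad\text{and}\quad\max U_{t+1}((I,v),\cdot).$$

These bounds do not depend on $b$ or $y$. Therefore $D_t\le(1-\delta)D_{t+1}$, and

$$D_n\le(1-\delta)^m\le CN^{-\gamma}\tag{4.4}$$

for some $\gamma\in(0,1/4]$.

*Step 5: conclusion.* Define $\rho=E\min_bU_n(I_n,b)$, computed with $w(0)\sim\varpi$. Even if Agent 1 is told $w(0)$, its conditional expected cost at time $n$ is at least $\min_bU_n(I_n,b)$. This proves statement 1.

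For statement 2, let $\tau^*$ follow the reset and broadcast phases. At time $n$ it decodes $w(0)$ by Lemma 4.3, a step that is unnecessary in case (i). It computes the conditional law $b$ of its own state from the prior $\mu^*$ at time $0$. It then plays a policy attaining $U_n(I_n,b)$, treating the decoded value as correct. Its expected cost is at most

$$\rho+D_n+CN^{-1/2}\log N+2/N,$$

and (4.4) completes the proof. ∎

*Proof of Theorem 3.1.* Fix a configuration $\mathbf x^0$ in which all agents have the same state. Consider the one-cycle game that starts at $\mathbf x^0$, in which each agent chooses the free phase of a cycle rule and Agent $i$ pays $EG_i$. This game is finite and invariant under all permutations of the agents. By Nash's theorem on symmetric games [13], it has a mixed equilibrium in which all agents use the same strategy. The agents have perfect recall from time $0$ on, so this strategy is equivalent to a cycle rule $\sigma$.

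Apply Proposition 4.4 to $\sigma$. The equilibrium property and statements 2 and 3 give, for every $\mathbf x$,

$$E_{\mathbf x}^\sigma G_1\le E_{\mathbf x^0}^\sigma G_1+\eta\le E_{\mathbf x^0}^{\tau^*}G_1+\eta\le\rho+2\eta.$$

Let $\pi$ repeat $\sigma$ in every cycle. Condition on the entire history before a given cycle. The other agents ignore that history, and any policy of Agent 1 induces a policy for the cycle. The expected average cost of Agent 1 over the cycle is therefore at most $\rho+2\eta+C\log N/L$ under $\pi$, and at least $\rho-\eta$ under any policy.

Finally, replacing $\theta_t$ with its mean over each cycle changes $J_1^\theta$ by at most

$$L\sum_{k\ge0}(\theta_{kL}-\theta_{(k+1)L})\le L\theta_0.$$

This proves both inequalities for Agent 1, and by symmetry for all agents. The last assertion follows by taking $L=\lceil CN\rceil$. ∎

## 5. An Example

One might expect the broadcast to be unnecessary, since a strictly positive chain forgets its past anyway. The next theorem shows that condition (c) cannot be removed from Theorem 3.1.

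**Theorem 5.1.** *There is a model with a Lipschitz cost, in which no kernel depends on the mean field and Assumptions 1, 2, 3(ii)(a) and 3(ii)(b) hold, with the following property for some initial law and some $\varepsilon_0,N_0>0$. Let $N\ge N_0$. Suppose that, for all $i$ and all $t\ge t_0$, the conditional law of $a_i(t)$ given $v_i(0),\dots,v_i(t)$ does not depend on $v_i(0)$. Then for every evaluation $\theta$, some agent can lower its cost by at least $\varepsilon_0\sum_{t>t_0}\theta_t$.*

In this model, no profile of restart policies is a uniform $\varepsilon_0/2$-Nash equilibrium for $N\ge N_0$. By Remark 3.3, an arbitrarily small dependence of $q$ on the mean field restores the conclusion of Theorem 3.1, with the same cost.

We construct a cost under which best responses move the population's attention toward earlier and earlier signals, until it reaches the first one.

### The common state and the signals

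Let $(B_{j-1},A_j)$, $j\ge0$, be independent pairs in $\{-1,0,1\}^2$ with

$$\Pr\{B_{j-1}=b,\ A_j=a\}=\tfrac19\Big(1+\tfrac14\big[a(3b^2-2)+b(3a^2-2)\big]\Big).$$

These probabilities are positive, the marginals are uniform, and

$$EA_jB_{j-1}=0,\qquad EA_j^2B_{j-1}=EA_jB_{j-1}^2=1/9.$$

Let $Z_j$ be further independent variables, equal to $-1$ or $2$, with mean zero. Put

$$z_j=(A_j+3B_j+3Z_j)\big/\sqrt{74/3}.$$

Then $|z_j|<3$, and $z_j$ determines $(A_j,B_j,Z_j)$. The $z_j$ are centered and orthonormal, and any two sets of indices at distance at least two carry independent variables. The numbers $\lambda_k=Ez_j^2z_{j+k}$, for $k=-1,0,1$, are positive.

The common state is $w(t)=(z_{3t},z_{3t+1},z_{3t+2})$, a Markov chain with strictly positive transitions. Let $\mathsf Y$ be a singleton and $\mathsf V=\{-1,0,1\}^3$. Put $d_j=1+(j\bmod3)$. Independently for each index $j$, the corresponding signal component equals $\pm1$ with probability $\kappa d_j(1\pm z_j/3)/2$, and equals $0$ otherwise. We fix $\kappa\in(0,1/3)$ later. Condition (b) holds because the signal law determines each $z_j$.

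For a time $t$, put $\ell=3t+2$ and $\mathsf J=\{0,\dots,\ell\}$. Let $\mathcal H$ be the $L^2$ space of functions of $z=(z_0,\dots,z_{\ell+1})$. Define two operators on $\mathcal H$:

$$Kg=E\big[E[g\,|\,v_1(0),\dots,v_1(t)]\,\big|\,z\big],\qquad \Lambda g=\sum_{j\in\mathsf J}d_j\,E[gz_j]\,z_j.$$

Thus $Kg$ is the population's average estimate of $g$.

**Lemma 5.2.** *In operator norm, $\|K-E-\frac\kappa9\Lambda\|\le72\kappa^2$ for every $t$.*

The proof is in Appendix C. Since $KE=EK=E$, we have $K-K^2=(K-E)-(K-E)^2$. Hence, with an absolute constant $C$,

$$\|K-E\|\le C\kappa,\qquad\big\|\tfrac9\kappa(K-K^2)-\Lambda\big\|\le C\kappa.\tag{5.1}$$

### A map that can rest only at the first index

For $u\in\mathbb R^{\mathsf J}$, with $u_{\ell+1}=0$, put

$$g_j=(|u_j|-\tfrac13)_+,\qquad Q(u)=\sum_{j\in\mathsf J}(|u_j|+|u_{j+1}|-\tfrac23)_+.$$

Then $Q(u)\le2\sum_jg_j$, so $\bar g=g/\sum_jg_j$ is defined whenever $Q(u)>0$. Let $T_k$ move the mass at each $j$ to the point of $\mathsf J$ nearest to $j+k$. Define a probability vector $\Phi(u)$ by the following table, interpolating linearly between columns.

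| $Q(u)$ | $\le0.01$ | $0.02$ | $0.03$ | $0.04$ | $0.05$ | $\ge0.06$ |
|---|---|---|---|---|---|---|
| $\Phi(u)$ | $\mathbf 1_\ell$ | $T_2\bar g$ | $T_1\bar g$ | $\bar g$ | $T_{-1}\bar g$ | $T_{-2}\bar g$ |

For $f\in\mathcal H$ with $|f|\le3$, put

$$u(f)=(E[fz_j])_{j\in\mathsf J},\qquad\Psi(f)=\sum_j\Phi(u(f))_j\,z_j.$$

**Lemma 5.3.** *There is $C_2$ such that $\|f-z_0\|_2\le C_2\|f-\Psi(f)\|_2$ for every $t$ and every $f\in\mathcal H$ with $|f|\le3$.*

*Proof.* We first show that every probability vector $u$ satisfies

$$\Phi(u)=\mathbf 1_0\quad\text{or}\quad\|\Phi(u)-u\|_\infty\ge0.01.\tag{5.2}$$

Call a probability vector *concentrated* if two adjacent indices carry mass at least $3/4$. If $Q(u)\le0.06$, any two adjacent indices carry at most $2/3+0.06$ of the mass of $u$. In that range, (5.2) holds whenever $\Phi(u)$ is concentrated.

If $Q(u)>0$, some pair $\{j,j+1\}\subset\mathsf J$ carries more than $2/3$ of the mass of $u$, and $g$ is supported on that pair. Then (5.2) holds whenever $\Phi(u)$ vanishes on the pair. There are four cases.

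- If $Q\le0.01$, then $\Phi(u)=\mathbf 1_\ell$ is concentrated.
- If $0.01<Q<0.02$, then $\Phi(u)$ vanishes on the pair unless $j+1=\ell$, in which case $\Phi(u)=\mathbf 1_\ell$.
- If $0.02\le Q\le0.06$, then $\Phi(u)$ is the law of a sum of two independent Bernoulli variables, translated and moved into $\mathsf J$. The probabilities that this sum equals $0$ and $2$ have product at most $1/16$. One of them is therefore at most $1/4$, so $\Phi(u)$ is concentrated.
- If $Q>0.06$, then $\Phi(u)$ vanishes on the pair unless $j=0$, in which case $\Phi(u)=\mathbf 1_0$.

This proves (5.2).

On the Euclidean ball of radius $3$, the vector $g$ has at most $81$ nonzero entries. So $g$, $\sum_jg_j$ and $Q$ are Lipschitz there, uniformly in $t$. Division by $\sum_jg_j$ occurs only when this sum is at least $0.005$, and each $T_k$ has norm at most $\sqrt3$. Hence $\Phi$ has a Lipschitz constant $C_\Phi$ on this ball that does not depend on $t$.

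Let $\epsilon=\|f-\Psi(f)\|_2$ and $u'=\Phi(u(f))$. By Bessel's inequality, $\|u(f)-u'\|_2\le\epsilon$, so $\|\Phi(u')-u'\|_2\le C_\Phi\epsilon$. If $C_\Phi\epsilon<0.01$, then (5.2) gives $\Phi(u')=\mathbf 1_0$, and $\|f-z_0\|_2\le(1+C_\Phi)\epsilon$. Otherwise $\|f-z_0\|_2\le4\le400\,C_\Phi\epsilon$. ∎

The next lemma, proved in Appendix D, expresses $\Psi$ through operations that the population can perform.

**Lemma 5.4.** *For every $\epsilon>0$ there are $k$, bounded Lipschitz functions $\varphi_1,\dots,\varphi_k$ and operators $O_i\in\{E,\Lambda\}$ such that the recursion*

$$f_i=O_i\,\varphi_i(z_{\ell+1},f,f_1,\dots,f_{i-1}),\qquad i=1,\dots,k,\tag{5.3}$$

*gives $\|f_k-\Psi(f)\|_2\le\epsilon$ for every $t$ and every $f\in\mathcal H$ with $|f|\le3$.*

### Proof of Theorem 5.1

Apply Lemma 5.4 with $\epsilon=1/(2C_2)$. Write $[x]_b$ for $x$ truncated to $[-b,b]$. For $h_1,\dots,h_k\in\mathcal H$, put $f=[h_k]_3$ and define

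$$\operatorname{res}(h)=\sum_i\big\|h_i-O_i\varphi_i(z_{\ell+1},f,h_1,\dots,h_{i-1})\big\|_2.$$

Induction along (5.3) gives $\|h_k-f_k\|_2\le C\operatorname{res}(h)$. Suppose that $h_k$ is independent of $z_0$. Since $|\Psi(f)|\le3$, Lemma 5.3 yields

$$1\le\|f-z_0\|_2\le C_2\|h_k-\Psi(f)\|_2\le C\operatorname{res}(h)+\tfrac12.$$

So $\operatorname{res}(h)\ge r_0$, where $r_0>0$ depends on neither $t$ nor $\kappa$.

Next we replace $E$ and $\Lambda$ with $K$. Let $b>0$ bound all the $|\varphi_i|$. For $s=(s_i,s_i')_{i\le k}\in\mathbb R^{2k}$, put

$$h_i(s)=\begin{cases}s_i&\text{if }O_i=E,\\ 9(s_i-s_i')/\kappa&\text{if }O_i=\Lambda.\end{cases}$$

Let $\Gamma(\xi,s)\in[-b,b]^{2k}$ have $i$th pair of components

$$\big(\varphi_i(\xi,[h_k(s)]_3,h_1(s),\dots,h_{i-1}(s)),\ [s_i]_b\big).$$

For $s\in\mathcal H^{2k}$ with values in $[-b,b]^{2k}$, the bounds (5.1) give

$$\operatorname{res}(h(s))\le C\kappa+\frac C\kappa\|s-K\Gamma(z_{\ell+1},s)\|_2,$$

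with $C$ independent of $\kappa$. Fix $\kappa$ so that $C\kappa\le r_0/2$. Then there is $r_1>0$ such that, for every $t$,

$$\|s-K\Gamma(z_{\ell+1},s)\|_2\ge r_1\quad\text{whenever such an $s$ is independent of }z_0.\tag{5.4}$$

We can now complete the model. Let $\mathsf X=\mathsf A$ be a finite subset of $[-b,b]^{2k}$ that is symmetric about the origin and within $r_1/2$ of every point of the cube. The next state equals the action with probability $1/2$ and is uniform otherwise. The initial individual states are deterministic. With $w_1$ the first coordinate of $w$, the cost is

$$c(x,a,w,\mu)=\frac1{8kb^2}\Big|x-\Gamma\Big(w_1,\,2\sum_{x'}x'\mu(x')\Big)\Big|^2.$$

Take a profile as in the theorem and a time $t\ge t_0$. Put

$$s=\frac1N\sum_iE[a_i(t)\,|\,z],\qquad\Gamma_t=\Gamma(z_{\ell+1},s),\qquad\hat\Gamma_i=E[\Gamma_t\,|\,v_i(0),\dots,v_i(t)].$$

The vector $s$ depends only on $z_3,\dots,z_\ell$, so it is independent of $z_0$. By Jensen's inequality and (5.4),

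$$\frac1N\sum_iE|a_i(t)-\hat\Gamma_i|^2\ge\|s-K\Gamma_t\|_2^2\ge r_1^2.$$

Given $z$, the agents are independent. So twice the mean of $e_{t+1}$ is within $CN^{-1/2}$ of $s$ in $L^2$, even if one agent changes its policy. Also, $a_i(t)$ is independent of $z$ given the signals of Agent $i$. Whatever policy Agent $i$ uses, $8kb^2$ times its expected cost at time $t+1$ therefore equals

$$\tfrac12E|a_i(t)-\hat\Gamma_i|^2+(\text{a term independent of that policy})+O(N^{-1/2}).$$

Let Agent $i$ deviate, from time $t_0$ on, to the action nearest to $\hat\Gamma_i$. The first term is then at most $r_1^2/8$. Averaged over $i$, the gain at each time after $t_0$ is at least $(3r_1^2/8-CN^{-1/2})/(8kb^2)$. This proves the theorem. ∎

## 6. Conclusion

For finite partially observed games with positive Lipschitz kernels and stabilizable mean-field dynamics, we have obtained approximate Nash equilibria that remain valid over unlimited horizons. The construction extends to a hidden common state under Assumption 3(ii). There, a response of the signals to the population is what allows the agents to forget their past.

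Several questions remain open. We do not know whether uniform approximate equilibria exist without Assumption 2, or when a hidden common state is combined with coupled individual dynamics. Theorem 5.1 excludes only policies that forget their first signal. Our policy is obtained from an $N$-agent game, and we do not claim that it can be chosen independently of $N$. Polish spaces and an error that vanishes at fixed $N$ are also not covered.

## Appendix

### A. Proof of Lemma 4.1

Let $|\cdot|$ be the norm in Assumption 2. Let $\mathcal B$ be an open ball around $\mu^*$ on which $F$ contracts with constant $\lambda<1$, and let $\mathcal B'$ be the ball of half the radius. The open sets $F^{-j}(\mathcal B')$ increase and cover $\mathcal P(\mathsf X)$. By compactness, some iterate $F^{j_0}$ maps all of $\mathcal P(\mathsf X)$ into $\mathcal B'$.

Given the configuration at time $t$, the measure $\bar e_{t+1}$ is an average of $M$ independent unit vectors, with mean $F(\bar e_t)$. Hoeffding's inequality, applied to the preceding $j_0$ steps, and the Lipschitz continuity of $F$ show that $\Pr\{\bar e_t\notin\mathcal B\}$ is exponentially small in $M$, uniformly in $t\ge j_0$. Consequently,

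$$E|\bar e_{t+1}-\mu^*|\le\lambda E|\bar e_t-\mu^*|+CM^{-1/2},\qquad t\ge j_0.$$

This gives the first bound after $C\log N$ steps.

Now couple two copies of the chain, with difference $\Delta_t$. At each step, pair the agents of the two copies so that only $M\|\Delta_t\|/2$ pairs have different states. Couple the transitions maximally within each pair and independently across pairs. A matched pair separates with probability at most $C|\Delta_t|$. Hence the conditional mean of $\Delta_{t+1}$ is the difference of the two values of $F$, and its conditional variance is at most $C|\Delta_t|/M$. For $t\ge j_0$,

$$E|\Delta_{t+1}|\le\lambda E|\Delta_t|+C\big(E|\Delta_t|/M\big)^{1/2}+\frac CM\le\frac{1+\lambda}2E|\Delta_t|+\frac CM.$$

So $E|\Delta_{R-1}|\le C/M$ when $R$ is a large enough multiple of $\log N$.

It remains to show that the one-step laws from empirical measures $\mu$ and $\mu'$ are within $C\sqrt M\,\|\mu-\mu'\|$ in total variation. Changing the mean-field argument of the $M$ kernels costs at most this amount, by (4.2). Then change the states of $M\|\mu-\mu'\|/2$ agents, one at a time. Each change costs at most

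$$\max_{x\ne x'}d_{TV}\big(\operatorname{Law}(S+\mathbf 1_x),\operatorname{Law}(S+\mathbf 1_{x'})\big),$$

where $S$ counts the next states of the remaining $M-1$ agents.

Each of these next states can be generated so that, with probability $2\delta$, it is chosen uniformly from $\{x,x'\}$. Condition on the number $B$ of such choices and on all the other draws. The distance becomes that between a Binomial$(B,1/2)$ law and its unit translate. This equals the largest binomial probability, which is at most $(B+1)^{-1/2}$. Since $E[1/(B+1)]\le1/(2\delta M)$, each change costs at most $(2\delta M)^{-1/2}$, as required.

The laws of $\bar e_R$ from any two configurations are therefore within $CM^{-1/2}$ of each other. Take $\nu$ to be one of them. ∎

### B. Proof of Lemma 4.2

Define $\mu_t$ recursively as the law of the state of one agent who starts from $\mu^*$, follows $\sigma$, and faces kernels evaluated along $(\mu_t)$. Take $M$ independent copies of this agent.

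Since all actual agents use $\sigma$, we may relabel them so that their initial states agree with those of the copies, except for an expected fraction $CN^{-1/2}$. As long as the history of an agent agrees with that of its copy, use the same action and couple observations and transitions maximally, independently across pairs.

Let $\beta_t$ be the expected fraction of pairs that have disagreed by the time the states at time $t$ are drawn. Then

$$E\|\bar e_t-\mu_t\|\le2\beta_t+\sqrt{|\mathsf X|/M},\qquad\beta_{t+1}\le\beta_t+CE\|\bar e_t-\mu_t\|.$$

The constants do not depend on $\sigma$, and the lemma follows by iteration. ∎

### C. Proof of Lemma 5.2

Using independent uniform variables $U_j$, generate signs $\hat v_j$ with conditional mean $z_j/3$. These signs are centered and orthonormal. Let $S\subset\mathsf J$ contain each $j$ independently with probability $\kappa d_j$. Observing the signals amounts to observing $S$ and $(\hat v_j)_{j\in S}$.

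For fixed $S$, conditional expectation given $(\hat v_j)_{j\in S}$ has the form

$$g\mapsto Eg+\sum_{j\in S}E[g\hat v_j]\,\hat v_j+R_Sg,$$

where $R_S$ is an orthogonal projection. Averaging over $S$ and conditioning on $z$ turns the first two terms into $Eg+\frac\kappa9\Lambda g$. It remains to bound the average of $R_S$.

The variables $\zeta_j=(B_{j-1},A_j,Z_j,U_j)$ are independent, and $\hat v_j$ is a function of $(\zeta_j,\zeta_{j+1})$. We use the orthogonal decomposition $g=\sum_Ig_I$ on this product space [14, Chapter 8]. Here $g_I$ depends only on $(\zeta_i)_{i\in I}$ and has mean zero in each of these variables.

Let $g$ be in the range of $R_S$. If $j\in S$ has no neighbor in $S$, then $E[g|\zeta_j,\zeta_{j+1}]=E[g|\hat v_j]=0$. So $g_I=0$ unless $I$ is nonempty, lies in $S\cup(S+1)$, and is not contained in $\{j,j+1\}$ for any such isolated $j$. Call a set with these three properties *admissible*.

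Fix a nonempty $I$ and let $i=\min I$. If $I$ is admissible, then $S$ contains some $j\in\{i-1,i\}$. It also contains one of at most four further indices: $j-1$, $j+1$, $i'-1$ or $i'$, where $i'$ is a fixed element of $I\setminus\{j,j+1\}$, if there is one. Hence $I$ is admissible with probability at most $2\cdot4\cdot(3\kappa)^2=72\kappa^2$.

The projection $R_S$ is dominated by the projection onto the admissible components. The average of the latter is diagonal in the decomposition, with eigenvalues at most $72\kappa^2$. ∎

### D. Proof of Lemma 5.4

A *circuit* is a recursion of the form (5.3), together with an output that is a Lipschitz function of $z_{\ell+1},f,f_1,\dots,f_k$. A family of random variables indexed by $(t,f)$ is *computable* if its moments of each order are uniformly bounded and it is a uniform $L^2$ limit of circuit outputs.

Computable families are closed under three operations.

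- *Continuous functions of polynomial growth.* By the moment bounds, such a function can be replaced with a bounded Lipschitz one at a uniformly small $L^2$ error. Then approximate its arguments.
- *The operators $E$ and $\Lambda$.* Truncate the output and add one step to the recursion. The moments of $\Lambda g$ are bounded by Hoeffding's inequality, applied separately to even and odd indices.
- *Uniform $L^2$ limits with bounded moments.* This is immediate from the definition.

Call a family of vectors $u\in\mathbb R^{\mathsf J}$ computable if $u\cdot z=\sum_ju_jz_j$ is computable. Let $\Pi_a$ be the orthogonal projection onto the span of the $z_j$ with $j\in\mathsf J$ and $j\equiv a\pmod3$. Since $\Lambda=\Pi_0+2\Pi_1+3\Pi_2$, each $\Pi_a$ is a polynomial in $\Lambda$. So $u(f)$ is computable. The vector $\mathbf 1_\ell$ is computable too, because $\sum_a\Pi_a(z_{\ell+1}^2)=\lambda_{-1}z_\ell$.

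*Products and shifts.* Let $(S_ku)_j=u_{j-k}$, with entries outside $\mathsf J$ read as zero. If $i\ne i'$ are congruent modulo $3$, then $Ez_iz_{i'}z_j=0$ for all $j$, because one of $z_i,z_{i'}$ is independent of the other two factors. Hence, for $k\in\{-1,0,1\}$,

$$\sum_a\Pi_{a+k}\big[\Pi_a(u\cdot z)\,\Pi_a(u'\cdot z)\big]=\lambda_k\,S_k(uu')\cdot z,$$

where $uu'$ is the coordinatewise product. So $S_k(uu')$ is computable whenever $u$ and $u'$ are. The scalar $\sum_ju_ju_j'=E[(u\cdot z)(u'\cdot z)]$ is computable as well.

*Coordinatewise functions.* Let $u^1,\dots,u^d$ be computable, and put $\mathbf u_j=(u_j^1,\dots,u_j^d)$. Let $\psi:\mathbb R^d\to\mathbb R$ be continuous and vanish near the origin. Approximate $\psi(x)/|x|^2$ within $\epsilon$ by a polynomial $\chi$, on a compact set containing all the $\mathbf u_j$. Then

$$\sum_j\big|\psi(\mathbf u_j)-|\mathbf u_j|^2\chi(\mathbf u_j)\big|\le\epsilon\sum_j|\mathbf u_j|^2\le C\epsilon.$$

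Therefore the vector $(\psi(\mathbf u_j))_j$ and its sum are both computable.

*The map $\Phi$.* Apply the last statement to $u=u(f)$ and $S_{-1}(u^2)$. It shows that $g$, $\sum_jg_j$ and $Q(u)$ are computable.

Let $g'$ be any nonnegative computable vector with at most $81$ nonzero entries. Then $\sqrt{g'}$ is computable, as the uniform limit of $(\sqrt{g'}-\epsilon)_+$. So $S_{\pm1}g'=S_{\pm1}(\sqrt{g'}\sqrt{g'})$ is a vector of the same kind, and so is

$$T_{\pm1}g'=S_{\pm1}g'+g'-S_{\mp1}S_{\pm1}g'.$$

Since $T_{\pm2}=T_{\pm1}^2$, all five vectors $T_kg$ are computable. The vector $\Phi(u)$ is a combination of these and $\mathbf 1_\ell$, with coefficients that are bounded continuous functions of $Q(u)$ and $\max(\sum_jg_j,0.005)$. Hence $\Psi(f)$ is computable.

Finally, $\Psi(f)=\Lambda\big[(\Pi_0+\frac12\Pi_1+\frac13\Pi_2)\Psi(f)\big]$, and the expression in brackets is computable. So $\Psi(f)$ can be approximated by the last variable of a recursion (5.3). ∎
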